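# Symmetry Decides Exact Identification of Overcomplete Dictionaries by the Maximal Response Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which overcomplete dictionaries are identified exactly, rather than approximately, by the maximal response criterion (MRC). Existing guarantees are phrased in terms of coherence. It is shown here that the deciding property is symmetry. Under a non-degeneracy condition, a dictionary is stationary for the MRC on a set of coefficient profiles and Gaussian noise levels of positive measure if and only if it is group-balanced, meaning that the symmetries fixing an atom fix no other direction. The same property characterizes the tight frames that are identified exactly from noiseless signals under the decay condition of Shakeri and Bajwa. Only finitely many dictionaries of each size have this property, up to orthogonal transformations. They include the Paley and Dirac–Hadamard frames, which are shown to be exact local maximizers at nearly linear sparsity, even with noise. For almost every dictionary, in contrast, the square-root bottleneck for exact identification cannot be broken.**

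## I. Introduction

The aim of dictionary learning is to recover a collection of unit vectors, called atoms, from random sparse combinations of them. A basic test of a learning criterion is whether the generating dictionary is a local optimum of its expected value. If it is not, the criterion has a bias that no amount of data removes.

Theoretical work on this problem includes global recovery algorithms [1]–[3] and analyses of optimization criteria [4]–[8]. Of the latter, [4]–[6] concern $\ell_1$ minimization, while [7] and [8] study the K-SVD and $\ell_4$ objectives for tight frames. For square dictionaries of coherence $\mu$, exact local identification is obtained in [6] up to sparsity of order $\mu^{-2}$.

Our subject is the *maximal response criterion* (MRC) of Schnass [9], which underlies the iterative thresholding and K-means (ITKM) algorithms [10]. For incoherent $m\times p$ dictionaries, [9] proves exact identification from noiseless signals of sparsity $S=\mathcal O(\sqrt m)$. With noise, or with $S$ up to order $m/\log p$, it proves that a local maximizer lies close to the dictionary. Shakeri and Bajwa [11] assert that a bound on the average coherence restores exactness in the larger range. Their argument concerns the event that thresholding selects the correct atoms. However, the rare signals outside this event also contribute to the gradient, and exactness requires their contributions to cancel. This raises a question: for which dictionaries do thresholding errors cancel exactly?

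We show that they cancel systematically only when a symmetry group forces them to. The relevant notion is that of a *group-balanced* configuration, which comes from the study of particles in equilibrium on a sphere [12], [13]. That such symmetry forces equilibrium is classical. For pairwise forces the converse is false, as shown by Cohn, Elkies, Kumar and Schürmann [13]. Our main contribution is that the converse holds for the MRC. We also obtain what appear to be the first exact MRC guarantees for overcomplete dictionaries with noise, and we show that the exactness claim of [11] fails in general. The proofs combine the standard device of separating ridge functions by differential operators (see, e.g., [14]), Holmgren's uniqueness theorem [15], and an adaptation of Babai's method of counting symmetries with random distinguishing sets [16].

*Notational Convention:* The columns of $D$ are $d_1,\dots,d_p$. Its Gram matrix is $G=D^TD$, its coherence is $\mu=\max_{i\ne j}|G_{ij}|$, and its frame bounds $A,B$ satisfy $AI\preceq DD^T\preceq BI$. It is *tight* if $DD^T=(p/m)I$. We write $\|\cdot\|$ for the Euclidean norm, $d(D,\tilde D)=\max_i\|d_i-\tilde d_i\|$, $G^+$ for the pseudoinverse, and $\mathcal G$ for the group of $p\times p$ signed permutation matrices. A polynomial $Q$ defines a differential operator $Q(\nabla)$, which acts in the sense of distributions.

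## II. System Model

Let $D\in\mathbb R^{m\times p}$ have unit columns and rank $m$, with $2\le m<p$, $p\ge5$ and $\mu<1$. As in [9], [11], fix a *profile* $c$ with $c_1\ge\dots\ge c_p\ge0$ and $\|c\|=1$. The observations are

$$y=Dx+n,\qquad x=\Pi c,\tag{1}$$

where $\Pi$ is uniform on $\mathcal G$ and $n\sim N(0,\sigma^2I)$ is independent of $\Pi$. For $1\le S<p$, the asymptotic MRC maximizes

$$\Phi(\tilde D)=\mathbb E\max_{|\mathcal I|=S}\|\tilde D_{\mathcal I}^Ty\|_1\tag{2}$$

over matrices with unit columns. With $\beta=c_S-c_{S+1}$, the decay condition of [11] reads

$$\beta>26\mu\sqrt{\log p}.\tag{3}$$

The *flat* profile has $c_1=\dots=c_S=S^{-1/2}$. "Almost every" refers to surface measure for profiles and atoms, and to Lebesgue measure for $\sigma$.

Write $z=D^Ty$ for the vector of responses. When the $|z_k|$ are distinct, let $s_k(y)=\operatorname{sign}z_k$ for the $S$ largest of them, and let $s_k(y)=0$ otherwise. Ties have probability zero if $\sigma>0$. If $\sigma=0$, they do not occur for almost every $c$. In either case, dominated convergence shows that $\Phi$ is differentiable at $D$, with gradient columns

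$$b_k=\mathbb E[s_k(y)\,y].\tag{4}$$

We call $D$ *stationary* if $b_k\in\mathbb Rd_k$ for all $k$. This is necessary for $D$ to be a local maximizer, and also for it to be a fixed point of the infinite-sample ITKM iteration of [9].

**Definition 1** (cf. [13]). A *symmetry* of $D$ is an orthogonal matrix that permutes $\{\pm d_1,\dots,\pm d_p\}$. The dictionary is *group-balanced* if, for each $k$, the only vectors fixed by all symmetries that fix $d_k$ are the multiples of $d_k$.

The following condition is used only to prove that symmetry is necessary.

**Definition 2.** The dictionary is *admissible* if both of the following hold:

- (A1) $\mu<1/3$, and every $p-S+1$ atoms span $\mathbb R^m$.
- (A2) Either $m$ is odd, or $A>1$ and $\mu^3p\log^2p\le\gamma$. Here $\gamma>0$ is a constant that depends only on $A$ and $B$, and is fixed in the proof.

The spanning condition holds for full-spark dictionaries whenever $S\le p-m+1$. Condition (A2) holds in all large dimensions for tight frames of fixed redundancy with $\mu=\mathcal O(m^{-1/2}\operatorname{polylog}m)$.

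## III. Asymptotic Identifiability Results

The first theorem concerns the noiseless setting of [11]. The second allows Gaussian noise and does not require tightness.

**Theorem 1.** *Let $\sigma=0$, and let $D$ be an admissible tight frame with $p\ge2m$ and $56\mu\sqrt{S\log p}<1$. Then $D$ is a local maximizer of $\Phi$ for almost every profile satisfying (3) if and only if $D$ is group-balanced.*

**Theorem 2.** *Let $\sigma>0$.*

*(a) If $D$ is group-balanced, then it is stationary for every $(c,\sigma)$. If also $\sigma\le1$, then every $\tilde D$ whose distance $\varepsilon=d(D,\tilde D)$ satisfies*

$$15(\mu+\sigma+\varepsilon)\sqrt{\log(p/\sigma)}\le\beta\tag{5}$$

*obeys $\Phi(\tilde D)\le\Phi(D)-\beta\varepsilon^2/(16p)$.*

*(b) If $D$ is admissible and not group-balanced, then for almost every $(c,\sigma)$ it is not stationary, and hence not a local maximizer.*

*Outline of Proof:* Symmetry makes the gradient radial, so sufficiency reduces to bounding the effect of near-ties. For necessity, a dictionary that is not group-balanced has a deformation that preserves all of its symmetries. The derivative of $\Phi$ along this deformation is an average of copies of one piecewise linear function $F$, indexed by $\mathcal G$. If the average vanishes, we can differentiate away all copies that do not come from symmetries, and this leaves a differential equation for $F$. The jumps of $F$ rule out such an equation in odd dimensions. In even dimensions they force $D$ to have more approximate symmetries than an incoherent frame can have.

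We first construct $F$. Suppose that $D$ is not group-balanced. Then some atom $d_i$ and some nonzero $v\perp d_i$ have the property that every symmetry fixing $d_i$ also fixes $v$. Put $v(Ud_i)=Uv$ for each symmetry $U$, and put $v(d)=0$ for all other signed atoms $d$. This is well defined, and $v(-d)=-v(d)$ because $-I$ is a symmetry. With $v_k=v(d_k)$, which is orthogonal to $d_k$, define

$$F(y)=\sum_{k=1}^ps_k(y)\langle v_k,y\rangle.\tag{6}$$

The function $F$ is invariant under the symmetries of $D$. It is linear on each cell cut out by the hyperplanes $z_j=\pm z_k$. By (4), stationarity implies $\mathbb EF(y)=0$.

Call a unit vector $u$ *exceptional* if, with $h=D^Tu$, there are $\Pi\in\mathcal G$ and $h'\in\mathbb R^p$ such that

$$G':=\Pi^TG\Pi\ne G\qquad\text{and}\qquad G-hh^T=G'-h'h'^T.\tag{7}$$

Necessity rests on three lemmas, which are proved in the appendix.

**Lemma 1.** *Let $F$ be as in (6). Assume that either (i) $D$ is stationary for a set of $(c,\sigma)$ of positive measure, or (ii) the hypotheses of Theorem 1 hold and $D$ is a local maximizer for almost every profile satisfying (3). Then $Q(\nabla)F=0$ on $\mathbb R^m$ for a nonzero homogeneous polynomial $Q$ that vanishes identically on a hyperplane $u^\perp$ only if $u$ is exceptional.*

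**Lemma 2.** *Assume (A1), and suppose that $Q(\nabla)F=0$ on $\mathbb R^m$ for a nonzero homogeneous polynomial $Q$. Then $m$ is even. Moreover, if $r\ge2$ is an integer with $(2r-1)\mu<1$, there are $2^{r-2}$ unit vectors $u$, with distinct sign vectors $\operatorname{sign}(D^Tu)$, such that $Q$ vanishes on each $u^\perp$.*

**Lemma 3.** *If $A>1$, the exceptional vectors $u$ produce at most $\exp(Cp\mu^2\log^2p)$ distinct sign vectors $\operatorname{sign}(D^Tu)$. The constant $C$ depends only on $A$ and $B$.*

*Proof of necessity in Theorem 1 and of Theorem 2(b).* If either statement fails, Lemma 1 provides a polynomial $Q$. By Lemma 2, $m$ is even, so the second alternative in (A2) holds.

Let $a=\min\{1,A-1\}$. Every eigenvalue of $G-I$ has magnitude at least $a$, so $p\mu^2\ge\|(G-I)e_1\|^2\ge a^2$. For small $\gamma$, condition (A2) therefore gives $\mu\le1/4$. Applying Lemmas 1–3 with $r=\lfloor1/(2\mu)\rfloor$ yields

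$$\Big(\frac1{2\mu}-3\Big)\log2\le Cp\mu^2\log^2p.$$

Since $p\mu^2\ge a^2$, this implies $1\le C'\mu^3p\log^2p$, where $C'$ depends only on $A$ and $B$. This contradicts (A2) once $\gamma<1/C'$. □

*Proof of sufficiency in Theorem 1 and of Theorem 2(a).* The law of $y$ is invariant under every symmetry $U$. If $Ud_k=d_k$, then $s_k(Uy)=s_k(y)$, and hence $Ub_k=b_k$. Thus $b_k=\lambda_kd_k$ with $\lambda_k=\mathbb E[s_kz_k]$, which proves stationarity.

Let $T(z)$ be the sum of the $S$ largest $|z_k|$, and let $\Gamma(y)$ be the difference between the $S$-th and $(S+1)$-th largest. Put $g=(\tilde D-D)^Ty$. Then

$$\Phi(\tilde D)-\Phi(D)=-\frac12\sum_k\lambda_k\|\tilde d_k-d_k\|^2+\mathbb E\mathcal R,\tag{8}$$

where $\mathcal R=T(z+g)-\langle s(y),z+g\rangle$. The selected positions and signs do not change if $\Gamma>2\|g\|_\infty$. Since $\|g\|_\infty\le\varepsilon\|y\|$, we have

$$0\le\mathcal R\le2S\varepsilon\|y\|\,1_{\mathcal E},\qquad\mathcal E=\{y:\Gamma\le2\|g\|_\infty\}.\tag{9}$$

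Given the magnitudes of the entries of $x$, the variables $z_k-x_k$ and $g_k$ are centered and subgaussian. Their variance proxies are $\mu^2+\sigma^2$ and $\varepsilon^2(1+\sigma^2)$, respectively.

Suppose first that $\sigma=0$. For almost every $c$, all of the finitely many signals have $\Gamma>0$, so $\mathcal R=0$ for small $\varepsilon$. Under (3),
$$\mathbb P\{\|z-x\|_\infty\ge\beta/2\}\le2p^{-83}<S/p.$$
Every atom is therefore selected with positive probability, and $\lambda_k>0$. By (8), $D$ is a strict local maximizer.

Now assume (5), and write $\Lambda=\log(p/\sigma)\ge1$. Note that $\mu,\sigma,\varepsilon\le\beta/15\le1/15$. As in [9], we separate typical from atypical signals. Outside an event of probability at most $4p(\sigma/p)^{16}$,

$$\|z-x\|_\infty\le6(\mu+\sigma)\sqrt\Lambda\qquad\text{and}\qquad\|g\|_\infty\le6\varepsilon\sqrt\Lambda.$$

When these bounds hold, the atoms with the $S$ largest coefficients are selected, their responses have magnitude at least $\beta/2$, and $\Gamma>2\|g\|_\infty+3\sigma$. Hence

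$$\lambda_k\ge\frac\beta{4p},\qquad\mathbb P(\mathcal E')\le4p(\sigma/p)^{16},\tag{10}$$

where $\mathcal E'=\{y:\Gamma\le2\|g\|_\infty+3\sigma\}$. The set $\mathcal E'$ contains every point within distance $\sigma$ of $\mathcal E$.

Exactness requires a bound on $\mathbb E\mathcal R$ that is quadratic in $\varepsilon$. The set $\mathcal E$ is covered by fewer than $p^2$ sets

$$\mathcal E_w=\{y\in\mathcal E:|\langle w,y\rangle|\le2\varepsilon\|y\|\},\qquad w=\frac{d_j\pm d_k}{\|d_j\pm d_k\|}.$$

The density $f$ of $y$ is a mixture of Gaussians with covariance $\sigma^2I$. Therefore $f(y+tw)+f(y-tw)\ge2e^{-t^2/(2\sigma^2)}f(y)$, and so

$$f(y)\le\frac{\sqrt e}{2\sigma}\int_{-\sigma}^{\sigma}f(y+tw)\,dt.$$

Consider a line $y'+\mathbb Rw$ with $y'\perp w$. Its intersection with $\mathcal E_w$ has length at most $4.04\varepsilon\|y'\|$, and $\|y\|\le1.01\|y'\|$ on that intersection. On the whole line, $\|y'\|\le\|y\|$. Integrating along the line and then over $y'$ gives

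$$\mathbb E\big[\|y\|1_{\mathcal E_w}\big]\le\frac{4\varepsilon}\sigma\,\mathbb E\big[\|y\|^21_{\mathcal E'}\big].$$

Since $\|Dx\|\le\sqrt p$, we have $(\mathbb E\|y\|^4)^{1/2}\le4p$. By (9), (10) and the Cauchy–Schwarz inequality,

$$\mathbb E\mathcal R\le\frac{8p^3\varepsilon^2}\sigma\cdot4p\cdot2\sqrt p\Big(\frac\sigma p\Big)^8\le\frac{\beta\varepsilon^2}{16p}.$$

The first term in (8) is at most $-\beta\varepsilon^2/(8p)$, which completes the proof. □

Theorem 1 concerns a family of profiles. For a single profile, a direct argument settles almost every dictionary.

**Proposition 1.** *Let $\sigma=0$, and fix a profile with $\beta>0$. For almost every $D$, the dictionary is a local maximizer of $\Phi$ if and only if, for every signal, the $S$ largest responses are uniquely determined and have the positions and signs of the $S$ largest coefficients. For the flat profile with $p\ge2m$ and $\mu\le1/2$, this requires $S<1+2\sqrt m$.*

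*Proof.* Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^p$ with $S$ nonzero entries. Let $s^0(x)$ be the unique maximizer of $\langle s,x\rangle$ over $\Sigma$. By the symmetry of the law of $x$, we have $\mathbb E[x\,s^0(x)^T]=(T(c)/p)I$. If $s^0(x)$ is always the unique maximizer of $\langle s,Gx\rangle$, then $\Phi(\tilde D)=(T(c)/p)\sum_k\langle\tilde d_k,d_k\rangle$ near $D$. Thus $D$ is a local maximizer.

Conversely, let $D$ be a local maximizer. Choose any maximizer $s(x)\in\Sigma$ of $\langle s,Gx\rangle$ for each $x$, and put $M=\mathbb E[x\,s(x)^T]$. The linear function $\sum_k\langle\tilde d_k,DMe_k\rangle$ is at most $\Phi(\tilde D)$, with equality at $D$. Hence $DMe_k\in\mathbb Rd_k$ for every $k$.

The matrix $M$ belongs to a finite set that does not depend on $D$. For a fixed $M$ with $M_{jk}\ne0$ and $j\ne k$, the last condition confines $d_j$ to an affine line determined by the other atoms. This is a null event. So $M$ is diagonal for almost every $D$, and then

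$$T(c)=\mathbb E\langle s^0,Gx\rangle\le\Phi(D)=\operatorname{tr}(GM)=\operatorname{tr}M=\mathbb E\langle s,x\rangle\le T(c).$$

Equality forces $s(x)=s^0(x)$ for all $x$, whichever maximizers were chosen.

For the flat profile with $S\ge2$, correctness of all signs implies that any $S-1$ off-diagonal entries in a row of $G$ have absolute sum below $1$. The $S-1$ largest therefore have sum of squares below $\mu$, and the others have magnitude below $1/(S-1)$. Among any $2m$ atoms, the Welch bound [17] gives a row whose off-diagonal sum of squares is at least $1$. Thus $1<\mu+2m/(S-1)^2$, which proves the last claim. □

## IV. Discussion and Conclusion

Group-balanced dictionaries exist with coherence of the optimal order. Consider $D=[I,H]$, where $H$ is the normalized Walsh–Hadamard matrix. Multiplication by a Walsh function, or by its negative, is a symmetry. The symmetries of this form that fix $e_k$ have common fixed space $\mathbb Re_k$. Since $H$ is a symmetry that exchanges the two bases, $D$ is group-balanced.

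A second example is the Paley frame [18], defined for a prime power $q\equiv1\pmod4$. It is tight, has $p=2m=q+1$, and is indexed by $\mathbb F_q\cup\{\infty\}$. Its off-diagonal Gram entries are $G_{\infty j}=q^{-1/2}$ and $G_{jk}=\chi(j-k)q^{-1/2}$, where $\chi$ is the quadratic character. The translations of $\mathbb F_q$ fix only the span of $d_\infty$ and $\sum_{j\in\mathbb F_q}d_j$, and this sum equals $\sqrt q\,d_\infty$ by tightness. The translations and the map $j\mapsto-1/j$, with suitable sign changes, act transitively on the atoms up to sign. This frame is therefore group-balanced too.

For both families, take the flat profile and $1/p\le\sigma\le m^{-1/2}$. Theorem 2(a) gives exact identification for $S$ up to a constant multiple of $m/\log p$, within a radius of order $(S\log p)^{-1/2}$.

Such dictionaries are rare. The symmetry group embeds in $\mathcal G$, and a finite group has finitely many orthogonal representations of dimension $m$ up to equivalence. Each atom of a group-balanced dictionary spans the fixed space of a subgroup. Hence there are only finitely many group-balanced dictionaries of each size, up to orthogonal transformations.

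Coherence parameters cannot recognize them. There is a strongly regular graph with parameters $(25,12,5,6)$ and no nontrivial automorphism [13, Sec. 3]. Using it in place of the Paley graph gives an equiangular tight frame of size $13\times26$ with $\mu=1/5$. It has the same worst-case coherence, average coherence and frame bounds as the Paley frame with $q=25$. A symmetry that fixes $d_\infty$ induces a graph automorphism, so it is the identity. The frame is admissible for $S\le6$, since any five atoms have squared operator norm at most $9/5<2$. Thus, with noise, the Paley frame is always stationary and this frame almost never is.

Proposition 1 shows that [11, Theorem 1], read as a statement about the deterministic function (2), does not hold in general. Take $p=2m$ independent uniform atoms. With probability tending to one, $\mu$ is of order $\sqrt{(\log p)/m}$, and the average coherence $\nu=\max_i|\sum_{j\ne i}G_{ij}|/(p-1)$ is $\mathcal O(\sqrt{\log p}/p)$. The hypotheses of [11], namely $\nu\le\mu\sqrt{(\log p)/p}$ and (3), then hold for the flat profile up to $S$ of order $m/\log^2p$. Yet $D$ is not a local maximizer once $S\ge1+2\sqrt m$. The approximate guarantees of [9], [10] are unaffected.

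In conclusion, incoherence makes the bias of the MRC small, while symmetry makes it vanish. Our results give no quantitative lower bound on a nonzero bias. They also leave open whether admissibility can be weakened, and what happens for group-balanced dictionaries at the null set of noiseless profiles that produce ties, which includes the flat profile in the examples above.

## Appendix

**Lemma 4** (Holmgren's Uniqueness Theorem [15, Theorem 8.6.5], special case). *Let $R$ be a homogeneous polynomial, and let $\xi\ne0$ be a real vector with $R(\xi)\ne0$. Suppose that, near a point $u$, a distribution $f$ satisfies $R(\nabla)f=0$ and vanishes where $\langle\xi,y-u\rangle<0$. Then $f$ vanishes near $u$.*

**Lemma 5.** *Let $f$ be linear on each cell of a finite hyperplane arrangement in a Euclidean space $L$. Let $L'\subset L$ be a linear hyperplane with unit normal $w$, and let $[f]$ be the jump of $f$ across $L'$. Let $\mathcal O$ be either $L$ or an open ball centered on $L'$. Suppose that $R(\nabla)f=0$ on $\mathcal O$, where $R$ is nonzero and homogeneous. Write $R(\nabla)=\sum_{j\le e}R_j\partial_w^j$, where the $R_j$ differentiate along $L'$ and $R_e\ne0$. Then $R_e[f]=0$ on $\mathcal O\cap L'$.*

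*Proof.* For $0<\theta\le1$ and $y'\in L'$, put $f_\theta(y'+tw)=f(y'+\theta tw)$. Then $\sum_j\theta^{e-j}R_j\partial_t^jf_\theta=0$ on $\mathcal O$. As $\theta\to0$, these functions converge in $L^1_{\rm loc}$ to $f_-(y')+1_{\{t>0\}}[f](y')$, where $f_-$ is the limit of $f$ from $t<0$. The limit is annihilated by $R_e\partial_t^e$. Differentiating once more in $t$ gives $R_e[f]\otimes\delta^{(e)}(t)=0$. □

*Proof of Lemma 1.* Let $F_t$ be the convolution of $F$ with the $N(0,tI)$ density, and let $F_0=F$. Put

$$\Psi(x,t)=\sum_{\Pi\in\mathcal G}F_t(D\Pi x),$$

so that $\mathbb EF(y)=\Psi(c,\sigma^2)/|\mathcal G|$. If $\Pi^TG\Pi=G$, then $D\Pi=UD$ for a symmetry $U$, and the corresponding summand equals $F_t(Dx)$. We will remove all other summands. For these, write $D'=D\Pi$ and $G'=D'^TD'\ne G$, and let $P'$ be the orthogonal projector onto $\ker G'$.

*Case (i).* The function $\Psi(\cdot,1)$ is real analytic, and $\Psi(x,t)=\sqrt t\,\Psi(x/\sqrt t,1)$. By assumption, $\Psi(\cdot,1)$ vanishes on a set of points $c/\sigma$ of positive measure. Hence $\Psi(x,t)=0$ for all $x$ and all $t>0$.

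We have $D'P'=0$, $D'G'^+D'^T=I$ and $2\partial_tF_t=\nabla^2F_t$. Therefore $F_t(D'x)$ is annihilated by

$$2\partial_t\,\nabla_x^TP'\nabla_x+\big(\nabla_x^TG'^+\nabla_x-2\partial_t\big)^2.$$

The same operator maps $F_t(Dx)$ to $(Q_{G'}(\nabla)F_t)(Dx)$, where

$$Q_{G'}(\xi)=\|\xi\|^2\|P'D^T\xi\|^2+\big(\xi^TDG'^+D^T\xi-\|\xi\|^2\big)^2.$$

Apply the product of these commuting operators to $\Psi$, and put $Q=\prod_{G'\ne G}Q_{G'}$. Since $D$ is surjective, we get $Q(\nabla)F_t=0$. Letting $t\to0$ gives $Q(\nabla)F=0$.

*Case (ii).* Let $\Omega$ be the open cone of nonzero vectors whose sorted and normalized magnitudes satisfy (3). By homogeneity and $\mathcal G$-invariance, $\Psi(\cdot,0)=0$ almost everywhere on $\Omega$.

We claim that $\Omega$ meets $\ker D$. Put $\theta=2\mu\sqrt{S\log p}$ and $\kappa=p/m\ge2$. By Hoeffding's inequality and a union bound, some $s\in\{0,\pm1\}^p$ with $S$ nonzero entries satisfies $\|(G-I)s\|_\infty\le\theta$. Its projection onto $\ker D$ is

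$$x_0=(1-1/\kappa)s-(G-I)s/\kappa.$$

We have $\|x_0\|\le\sqrt S$. The gap between its $S$-th and $(S+1)$-th largest magnitudes is at least $1/2-\theta>26\mu\sqrt{S\log p}$. Thus $x_0\in\Omega$. It follows that $D\Omega$ is an open cone containing the origin, so $D\Omega=\mathbb R^m$.

Now apply the product of the operators $\nabla_x^TP'\nabla_x$ to $\Psi(\cdot,0)$ on $\Omega$. This gives $Q(\nabla)F=0$ on $D\Omega=\mathbb R^m$, where $Q$ is the product of the polynomials $Q_{G'}(\xi)=\|P'D^T\xi\|^2$.

*The zeros of $Q$.* In both cases, a real vector $\xi$ is a zero of $Q_{G'}$ exactly when

$$D^T\xi=D'^T\xi'\quad\text{for some }\xi'\text{ with }\|\xi'\|=\|\xi\|.$$

In case (ii), equality of the norms follows from tightness. If $Q$ vanishes on a subspace $L$, then so does some factor $Q_{G'}$, and $\xi\mapsto\xi'$ is a linear isometry from $L$ onto a subspace $L'$. Summing $D^T\xi\xi^TD$ over an orthonormal basis of $L$ gives $D^TP_LD=D'^TP_{L'}D'$, where $P_L$ and $P_{L'}$ are the orthogonal projectors. For $L=\mathbb R^m$ this would say $G=G'$, so $Q\ne0$. For $L=u^\perp$ it gives (7). □

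*Proof of Lemma 2.* Fix $r\ge2$ with $(2r-1)\mu<1$; by (A1), $r=2$ qualifies. By diagonal dominance, any set of at most $r+2$ atoms is linearly independent. Since $p>m$, it follows that $m\ge r+2$.

*Step 1: choice of atoms.* Relabel the atoms so that $v_1\ne0$. Since $v_1\perp d_1$ and any three atoms are independent, we can choose $d_2$ with $v_1\notin\operatorname{span}(d_1,d_2)$. Replacing $(d_2,v_2)$ by its negative does not change $F$, so we may assume $v_1-v_2\notin\operatorname{span}(d_1,d_2)$. Extend $v_1-v_2,d_1,d_2$ to a basis using atoms, and take $d_3,\dots,d_r$ from those atoms. Then

$$v_1-v_2\notin\operatorname{span}(d_1,\dots,d_r).\tag{11}$$

Fix $\eta\in\{\pm1\}^r$ with $\eta_1=\eta_2=1$. For $k\le r$, define

$$L_k=\{y:\eta_jz_j=z_1\text{ for all }j\le k\},\qquad N_k(y)=\#\{j>k:|z_j|>|z_1|\}.$$

By (11), the linear form $\ell(y)=\langle v_1-v_2,y\rangle$ does not vanish identically on $L_r$.

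*Step 2: iterated jumps.* Let $J_1=F$, and let $J_k$ be the jump of $J_{k-1}$ across the hyperplane $L_k$ of $L_{k-1}$. At a generic point of $L_2$, only atoms $1$ and $2$ are tied, because any four atoms are independent. Exactly one of the two is selected nearby if and only if $N_2=S-1$. Crossing in the direction of increasing $z_1-z_2$ gives, for either sign of $z_1$,

$$J_2=\ell\cdot1_{\{N_2=S-1\}}\quad\text{on }L_2.\tag{12}$$

For $k\ge3$, crossing $L_k$ at a generic point with $z_1>0$ changes $N_{k-1}$ from $N_k$ to $N_k+1$. Hence

$$J_r=\ell\cdot\phi_r(N_r)\quad\text{on }L_r\cap\{z_1>0\},$$

where $\phi_2=1_{\{S-1\}}$ and $\phi_k(j)=\phi_{k-1}(j+1)-\phi_{k-1}(j)$. In particular, $\phi_r(j)=0$ for $j\ge S$, and $\phi_r(S-1)=\pm1$.

Let $\mathcal K\subset L_r$ be the support of $J_r1_{\{z_1>0\}}$. It is a finite union of closed polyhedral cones of full dimension in $L_r$. By (A1) and compactness, there is $\alpha>0$ such that the $S$-th largest $|z_j|$ is always at least $\alpha\|y\|$. Since $N_r\le S-1$ on $\mathcal K$, we have $z_1\ge\alpha\|y\|$ there. Thus $\operatorname{conv}\mathcal K$ is a pointed cone.

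The set $\mathcal K$ is nonempty. To see this, consider the affine space $\{y\in L_r:z_1=1\}$. Its point in $\operatorname{span}(d_1,\dots,d_r)$ satisfies

$$|z_j|\le\frac{r\mu}{1-(r-1)\mu}<1\qquad(j>r),$$

so $N_r=0$ near that point. Far from it, $N_r\ge S$. The equations $z_j=\pm1$, for $j>r$, define distinct hyperplanes in this affine space, because any $r+2$ atoms are independent. Along a generic path, $N_r$ therefore changes in unit steps, and it equals $S-1$ on an open set.

*Step 3: $m$ is even.* Take $r=2$, and suppose that $m$ is odd. By Lemma 5, $R(\nabla)J_2=0$ on $L_2$ for a nonzero homogeneous polynomial $R$, say of degree $e$. Put $f=J_21_{\{z_1>0\}}$ and $\check f(y)=f(-y)$. By (12), $J_2=f-\check f$, so $R(\nabla)f=R(\nabla)\check f$.

This distribution is supported in $\mathcal K\cap(-\mathcal K)=\{0\}$. It is homogeneous of degree $1-e$ on a space of dimension $m-1$. It is therefore zero or a combination of derivatives of $\delta$ of order $e-m$. Reflection through the origin gives

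$$R(\nabla)\check f=(-1)^e(-1)^{e-m}R(\nabla)f=-R(\nabla)f.$$

Hence $R(\nabla)f=0$. The dual cone of $\mathcal K$ has nonempty interior, so it contains some $\xi\ne0$ with $R(\xi)\ne0$. Lemma 4 now gives $0\notin\mathcal K$. This is impossible for a nonempty closed cone.

*Step 4: hyperplanes on which $Q$ vanishes.* Return to general $r$ and $\eta$. Let $u$ be a unit vector on an extreme ray of $\operatorname{conv}\mathcal K$. Then $u\in\mathcal K$, and the first $r$ entries of $\operatorname{sign}(D^Tu)$ are $\eta$. There are $2^{r-2}$ choices of $\eta$, so it suffices to show that $Q$ vanishes on $u^\perp$.

Suppose that it does not. Write $Q(\nabla)=Q_0+\partial_uQ_1$, where $Q_0\ne0$ differentiates only along $u^\perp$. Every tie hyperplane that meets a small ball $\mathcal O$ around $u$ contains $u$. Hence $\partial_u^2F=0$ on $\mathcal O$. Applying $Q_0-\partial_uQ_1$ to the equation $Q(\nabla)F=0$ gives $Q_0^2F=0$ on $\mathcal O$.

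Apply Lemma 5 successively to $L_2,\dots,L_r$. All of these spaces contain $u$, so no derivative in the direction $u$ is introduced. We obtain $R(\nabla)J_r=0$ on $\mathcal O\cap L_r$, where $R$ is a nonzero homogeneous polynomial on $L_r\cap u^\perp$.

Because $u$ spans an extreme ray of a pointed polyhedral cone, the set

$$\{\xi\in L_r\cap u^\perp:\langle\xi,y\rangle\ge0\text{ for all }y\in\mathcal K\}$$

has nonempty interior in $L_r\cap u^\perp$. It therefore contains some $\xi\ne0$ with $R(\xi)\ne0$. Near $u$ we have $z_1>0$, so the support of $J_r$ agrees there with $\mathcal K$. Lemma 4 gives $u\notin\mathcal K$, a contradiction. □

*Proof of Lemma 3.* Comparing diagonals in (7) gives $|h_k'|=|h_k|$ for all $k$. Thus $h_\pm=(h\pm h')/2$ have disjoint supports, and

$$0\ne G-G'=2(h_+h_-^T+h_-h_+^T).$$

The nonzero entries of this matrix form a complete bipartite graph, and the corresponding block has rank one. The matrix therefore determines $h_+$ and $h_-$ up to order and nonzero scalar factors. So each $G'$ accounts for at most four sign vectors of $h=h_++h_-$. Also $\|G-G'\|_F\le2\|h\|^2\le2B$. With $G_0=G-I$, it remains to bound the size of

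$$\mathcal N=\{\Pi\in\mathcal G:\|G_0\Pi-\Pi G_0\|_F\le2B\}.$$

Let $a=\min\{1,A-1\}$, and let $\mathcal W$ consist of the $2p^2$ nonzero vectors of the form $\pm e_i\pm e_j$. Every $w\in\mathcal W$ satisfies $\|G_0w\|^2\ge2a^2$ and $\|G_0w\|_\infty\le2\mu$. Draw $\tau=\lceil48a^{-2}p\mu^2\log p\rceil$ independent uniform indices $\omega_1,\dots,\omega_\tau$. By the multiplicative Chernoff bound,

$$\sum_{l\le\tau}(G_0w)_{\omega_l}^2\ge\frac{\tau a^2}p\qquad\text{for all }w\in\mathcal W,\tag{13}$$

except with probability at most $2p^2\exp(-\tau a^2/(16p\mu^2))\le2/p<1/2$. For a fixed $\Pi\in\mathcal N$, Markov's inequality gives

$$\sum_{l\le\tau}\|(G_0\Pi-\Pi G_0)e_{\omega_l}\|^2\le\frac{8B^2\tau}p\tag{14}$$

with probability at least $1/2$. For each $\Pi\in\mathcal N$, choose indices satisfying both (13) and (14), and label $\Pi$ by the list $(\omega_l,\Pi e_{\omega_l})_{l\le\tau}$. There are at most $(2p^2)^\tau$ labels.

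Suppose that $\Pi$ and $\Pi'$ have the same label, and put $M=\Pi-\Pi'$. Then $Me_{\omega_l}=0$ for all $l$, so (14) gives

$$\sum_{l\le\tau}\|MG_0e_{\omega_l}\|^2\le\frac{32B^2\tau}p.$$

Each nonzero row of $M$ belongs to $\mathcal W$, and by (13) it contributes at least $\tau a^2/p$ to this sum. Hence $\Pi$ and $\Pi'$ differ in at most $32B^2/a^2$ rows. It follows that

$$|\mathcal N|\le(2p^2)^{\tau+32B^2/a^2}.$$

Since $p\mu^2\ge a^2$, we conclude that $4|\mathcal N|\le\exp(Cp\mu^2\log^2p)$. □
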